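# Covering Problems: The Proof Strength of Lawler's Method and a Separation from Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawler's method solves a covering problem by branching on the 1's of one row and merging the branches back into a single matrix. A completed computation proves that no cheaper cover exists. We ask how strong these proofs can be, for the refined form of the method.

A formula with a short Frege refutation is a substitution instance of an equal-cost covering problem which the method solves in polynomial time, by always taking the shortest row. With integer costs written in binary, the same holds for extended Frege refutations. Conversely, every computation can be certified in extended Frege. Hence there are specially constructed equal-cost problems which Lawler's method solves in polynomial time, but which require branch-and-cut trees of size $2^{n^{\Omega(1)}}$. When the rows may be chosen freely, reducing vectors with three 1's give the full strength, whereas those with two are simulated by cutting planes.

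## 1. Introduction

A covering problem consists of a 0–1 matrix $A$ and a vector $c$ of positive costs. One seeks a 0–1 vector $y$ with $Ay\ge 1$ for which $cy$ is least. We take the costs to be integers and write $\operatorname{opt}(A,c)$ for the minimum.

Lawler [1] extended a reduction of Gimpel [2], for rows with two 1's, to a complete method of solution. He added a refinement, in which the branches are made disjoint, and called for a comparison with integer programming. The method is deterministic once a rule for choosing rows is fixed. It never discards a constraint unless another one implies it. It is natural to expect that it does nothing which cutting planes and branching could not also do.

This suggests a question: *what kind of reasoning is needed to certify the answers of Lawler's method?* The answer is extended Frege, a proof system for which no superpolynomial lower bound is known.

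We say that a covering problem *encodes* an unsatisfiable formula $F$ if a substitution of literals and constants turns any proof of its optimum into a refutation of $F$. The exact definition is in Section 2. For the refined method we prove the following.

1. A formula with a short Frege refutation is encoded by an equal-cost problem which the shortest-row rule solves quickly (Section 4).
2. With binary costs, the same is true of extended Frege refutations (Section 5). Conversely, any computation on a problem encoding $F$ gives an extended Frege refutation of $F$, with polynomial overhead (Section 6).
3. If the rows may be chosen freely, reducing vectors with three 1's suffice for these simulations. Those with at most two 1's are simulated by cutting planes (Section 6).
4. Unless Blum integers can be factored by polynomial-size circuits, no efficient rule for choosing rows is always within a polynomial of the best choice (Section 7).
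5. The method is exponentially faster than every branch-and-cut proof on some problems, and exponentially slower on others (Section 8).

The problems in the first two statements are built from the given refutations. They show what the method can do, not how it behaves on typical data.

Some conventions follow. Columns are linearly ordered. A row is identified with the set of columns in which it has 1's, and a matrix with a family of sets. We write $C+a$ for $C\cup\{a\}$. As in [1], $\operatorname{Cov}A$ is the family of covers, $\operatorname{Min}A$ is the family of minimal rows, and $\operatorname{Cl}A$ is the family of sets containing a row. The *join* $A\vee B$ consists of all unions of a row of $A$ and a row of $B$, so that $\operatorname{Cov}(A\vee B)=\operatorname{Cov}A\cup\operatorname{Cov}B$.

## 2. Definitions and Elementary Results

One iteration of the method is as follows [1, Sections 5–7]. Choose a *reducing vector* $\alpha=\{j_1<\dots<j_r\}\in\operatorname{Min}A$, and let $\delta$ be the least cost of its columns. Put

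$$A_{(i)}=\{R\setminus\{j_1,\dots,j_{i-1}\} : R\in A,\ j_i\notin R\}.$$

If $c_{j_i}>\delta$, create an auxiliary column $z_i$ of cost $c_{j_i}-\delta$, and add the row $\{z_i\}$ to $A_{(i)}$. The next matrix is

$$A'=\operatorname{Min}(A_{(1)}\vee\dots\vee A_{(r)}).$$

Column $j_1$ no longer occurs and is deleted. The optimum falls by exactly $\delta$. The method stops when no rows remain.

We fix two details of implementation. The column $z_i$ is placed immediately before $j_i$; this matters only for unequal costs. The join is formed from left to right, with Min applied after each step.

The *size* of a computation is the total size of its input and of all the families it forms. Size and running time are polynomially related. The *shortest-row rule*, used in [1], chooses a row with as few 1's as possible.

Call $\alpha$ *simple* if $r\ge2$ and $j_2,\dots,j_r$ all cost $\delta$. If $z_1$ then exists, we give it the name $j_1$ and say that $j_1$ *survives*, with its cost reduced by $\delta$. For a set $S$ of columns present after the iteration, put

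$$S^1=S,\qquad S^i=(S\cup\{j_1,\dots,j_{i-1}\})\setminus\{j_i\}\quad(2\le i\le r).$$

For simple $\alpha$ and $2\le k\le r$,

$$S\in\operatorname{Cl}(A_{(1)}\vee\dots\vee A_{(k)})\iff S^1,\dots,S^k\in\operatorname{Cl}A.\tag{2.1}$$

This is the definition of the $A_{(i)}$, except when $S$ contains a surviving $j_1$. In that case $S\in \operatorname{Cl}A_{(1)}$ automatically, and $S^1\in \operatorname{Cl}A$ follows from $S^2\in\operatorname{Cl}A$, since $S^2\subseteq S$.

For any family $H$ and any simple $\alpha$, let $\alpha*H$ be the family of all such $S$ with $S^1,\dots,S^r\in\operatorname{Cl}H$. Thus $\operatorname{Cl}A'=\alpha*A$. Two facts are immediate:

- $\alpha*H\subseteq\operatorname{Cl}H$.
- If $S\in\operatorname{Cl}H$ avoids $j_2,\dots,j_r$ and contains no deleted column, then $S\in\alpha*H$. We say that $S$ can be *kept*.

Let $F$ be a set of nonempty clauses. The problem $(A,c)$ *encodes* $F$ if there is a map $\sigma$ from columns to literals and the constants 0, 1 with the following properties.

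- The image of every row contains the constant 1, a complementary pair, or a clause of $F$.
- With $\bar x=1-x$, the sum $\sum_j c_j\sigma(j)$ is identically a constant $B$, and $B<\operatorname{opt}(A,c)$.

A satisfying assignment of $F$ would give a cover of cost $B$. So substituting $\sigma$ into a proof of optimality refutes $F$.

A *Frege* system derives formulas by finitely many sound rule schemes and is implicationally complete. *Extended Frege* also permits new variables as abbreviations [3]. The size of a refutation is understood to include the size of $F$.

We need a standard normal form. A *definition* $g=p\wedge q$, where $p,q$ are literals of earlier variables, consists of the clauses $\{\bar g,p\}$, $\{\bar g,q\}$, $\{g,\bar p,\bar q\}$. A *tree refutation* of $F$ is a list of definitions together with a decision tree. No variable is queried twice on a path, and the answers leading to each leaf falsify a clause of $F$ or of a definition.

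Let $n(v)$ be the number of nodes which query $v$. The *weight* of $v$ is

$$\omega(v)=n(v)+\sum\omega(g),$$

where the sum has one term for each occurrence of $v$ or $\bar v$ on the right side of a definition of a variable $g$.

**Lemma 2.1.** An extended Frege refutation of size $s$ can be converted in polynomial time to a tree refutation. For a Frege refutation, the weights obtained are polynomial in $s$.

PROOF: We may take the connectives to be $\wedge$ and $\neg$ [4], with clauses written as negated conjunctions. Represent each subformula by a literal, using one definition per conjunction. Represent an extension variable by the literal of the formula it abbreviates.

Query the lines in order until one is false. Suppose that this line is an axiom, or is inferred by a rule. By soundness, a bounded number of further queries finds a false clause of a definition. Suppose instead that it is a clause of $F$. Query the subformulas of its conjunction from the top down. The first false answer violates a definition, and if there is none, the clause of $F$ is falsified. If all lines are true, one more query exposes the final line $x\wedge\neg x$. Repeated queries are skipped. The tree has $O(s)$ nodes.

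Finally, $\omega(v)$ is the sum over all variables $g$ of $n(g)$ times the number of paths from $g$ to $v$ through the definitions. In the Frege case this number of paths is at most the size of the formula which $g$ represents. Q.E.D.

Variables of weight zero are ignored from now on.

## 3. Computations with Discarded Rows; Conversion to Exact Computations

The main obstacle to a simulation is that the method retains every minimal row, useful or not, and their number may grow exponentially. We first allow rows to be discarded and reducing vectors to be nonminimal. We then show that both liberties can be removed by changing the initial matrix.

A *plan* is a sequence $H_0,\alpha_0,\dots,H_{N-1},\alpha_{N-1}$ of families and simple vectors, in which columns and costs change as the iterations $\alpha_t$ prescribe, such that:

- (P1) $\alpha_t\in\operatorname{Cl}H_t$.
- (P2) $H_{t+1}\subseteq\alpha_t*H_t$.
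- (P3) $\alpha_t$ has a nonempty subset $L_t$ disjoint from all earlier vectors.
- (P4) If the first column of $\alpha_t$ survives, its second column occurs in no later vector or family.

Let $\delta_t$ be the least cost in $\alpha_t$. Let $T_t$ consist of the first column of $\alpha_t$ if that column is deleted, and of the first two columns otherwise. For $0\le t\le N$, define

$$A^{(t)}=\{\alpha_k : t\le k<N\}\ \cup\ \{R\cup T_k\cup L_l : t\le k<l<N,\ R\in H_k\}.$$

**Theorem 3.1.** Every row of $A^{(0)}$ contains a member of $H_0$. The vectors $\alpha_0,\dots,\alpha_{N-1}$ form a complete computation of Lawler's method on $A^{(0)}$, whose successive matrices are $\operatorname{Min}A^{(t)}$. Its size is polynomial in the size of the plan, and the optimum is $\sum_t\delta_t$.

PROOF:

(a) By (P2), each member of $H_{k+1}$ contains a member of $H_k$. With (P1), it follows that every row of $A^{(t)}$ contains a member of $H_t$.

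(b) Every row of $A^{(t)}$ other than $\alpha_t$ contains some $L_l$ with $l>t$. This set is nonempty and disjoint from $\alpha_t$. Hence $\alpha_t\in\operatorname{Min}A^{(t)}$.

(c) Write $\alpha_t=\{j_1<\dots<j_r\}$, and let $S\in A^{(t+1)}$. We show that $S\in\alpha_t*A^{(t)}$. Certainly $S^1=S\in A^{(t)}$.

Let $i\ge2$. By (a) and (P2), $S^i$ contains some $R\in H_t$. Also $S$ contains some $L_l$ with $l>t$, and so does $S^i$, because $L_l$ avoids $\alpha_t$. If $j_i\notin T_t$, all columns of $T_t$ precede $j_i$, so

$$S^i\supseteq R\cup T_t\cup L_l\in A^{(t)}.$$

If $j_i\in T_t$, then $j_1$ survives and $i=2$. By (P4) we have $j_2\notin S$, so $S^2\supseteq S$.

(d) Conversely, let $S$ be a set of remaining columns with $S^1,S^2\in\operatorname{Cl}A^{(t)}$. Every row of $A^{(t)}$ outside $A^{(t+1)}$ contains $T_t$.

If $j_1\notin S$, the row contained in $S^1$ therefore belongs to $A^{(t+1)}$. If $j_1\in S$, then $j_1$ survives and $j_2\in T_t$. The row contained in $S^2\subseteq S$ omits $j_2$, so it belongs to $A^{(t+1)}$. In both cases $S\in\operatorname{Cl}A^{(t+1)}$.

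(e) By (c), (d) and (2.1), every partial join of two or more branches has exactly the minimal rows of $A^{(t+1)}$. Since $A^{(t+1)}\subseteq A^{(0)}$, all the families formed have polynomial size. Finally, $A^{(N)}$ is empty. Q.E.D.

For example, take unit costs and

$$H_0=\{\{1\},\{2\}\},\quad\alpha_0=\{1,2,3\},\quad H_1=\{\{2\}\},\quad\alpha_1=\{2,4\},$$

with $L_0=\{3\}$ and $L_1=\{4\}$. Then

$$\operatorname{Min}A^{(0)}=\begin{bmatrix}1&1&1&0\\0&1&0&1\\1&0&0&1\end{bmatrix},\qquad \operatorname{Min}A^{(1)}=\begin{bmatrix}0&1&0&1\end{bmatrix}.$$

The optimum is 2. The substitution $(x,\bar x,0,0)$ shows that this problem encodes $x\wedge\bar x$.

**Theorem 3.2.** Suppose that every vector of a plan has at most three columns. Append to each $\alpha_t$ a set of $4t+1$ new columns of cost $\delta_t$, placed after all the old columns, and take this set as $L_t$. The result is a plan, and $\alpha_t$ is the unique shortest row of $A^{(t)}$.

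PROOF: If $S\in H_{t+1}$ and $j_i$ is an appended column, then $S^i\supseteq S\in\operatorname{Cl}H_t$. So (P2) still holds, as do the other conditions. Now $|\alpha_t|\le4t+4$, while every other row of $A^{(t)}$ contains some $L_l$ with $|L_l|\ge4t+5$. Q.E.D.

## 4. Simulation of Refutations: Equal Costs

**Theorem 4.1.** From a Frege refutation of $F$ of size $s$, one can construct in polynomial time two equal-cost problems encoding $F$. Each has a computation of size polynomial in $s$. In the first computation, every reducing vector has at most three 1's. In the second, every reducing vector is the unique shortest row.

The plan uses two kinds of working columns. A *fuel* column $d$ has its singleton $\{d\}$ in $H_0$, and this row is kept until $d$ is used. A *blank* column $e$ occurs in no family $H_t$. Working columns follow all other columns, in order of first use.

There are two moves on columns $a<b$ of equal cost. In each, the working column is new and has the same cost as $a$ and $b$. The set $C$ is disjoint from $\alpha$.

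**Cancel.** Provided $\{a,b\}\in\operatorname{Cl}H$, take $\alpha=\{a,b,e\}$.

**Sort.** Take $\alpha=\{a,b,d\}$, which contains the row $\{d\}$.

For either move,

$$C+a,\ C+b\in\operatorname{Cl}H\ \Longrightarrow\ C+b\in\alpha*H,\tag{4.1}$$

since for $S=C+b$ the sets $S^1,S^2,S^3$ are $C+b$, $C+a$, $C+a+b$. For a sort, also

$$C+a+b\in\operatorname{Cl}H\ \Longrightarrow\ C+d\in\alpha*H,\tag{4.2}$$

since for $S=C+d$ the sets $S^1,S^2$ contain $d$, and $S^3=C+a+b$. Informally, after a sort, $b$ holds the conjunction of the two inputs and $d$ holds their disjunction.

PROOF OF THEOREM 4.1: Take the tree refutation of Lemma 2.1. For each definition $g=p\wedge q$, introduce a companion definition $h=\bar p\wedge\bar q$ with a new variable $h$. Let $\Gamma$ consist of the clauses of all definitions and companions, together with all tautologies $\{v,\bar v\}$.

Some columns carry literals as *labels*. A *pair* for $v$ consists of two columns of equal cost labelled $v$ and $\bar v$. This common cost is the cost of the pair. An *instance* of a clause is a set consisting of one currently labelled column for each of its literals. We maintain the invariant

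(I) every instance of a clause of $\Gamma$ belongs to the current family.

Each variable $v$ of the tree refutation will receive $\omega(v)$ pairs. One is reserved for each node querying $v$, and $\omega(g)$ are allotted to each occurrence of $v$ in a definition of a variable $g$.

Initially only the variables of $F$ have pairs. The family $H_0$ consists of:

- the fuel singletons;
- the instances required by (I), which at this point are instances of tautologies;
- for each leaf falsifying a clause of $F$, the instance of that clause drawn from the pairs reserved for the ancestors of the leaf.

The sets of the last kind are kept throughout stage (a).

(a) *The definitions.* Treat the definitions in order. For $g=p\wedge q$, with companion $h$, carry out the following round $\omega(g)$ times, each time on two unused pairs allotted to $p$ and $q$.

1. Sort the columns labelled $p$ and $q$. Label $b$ with $g$, and $d$ with $\bar h$.
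2. Sort the columns labelled $\bar p$ and $\bar q$. Label $b$ with $h$, and $d$ with $\bar g$.
3. Cancel the columns labelled $h$ and $\bar h$, and remove their labels.

Each round leaves one new pair for $g$.

We check (I) after step 1. Instances not involving $b$ or $d$ are kept. Clauses of later definitions have no instances yet. So every new instance is $C+b$ or $C+d$, in one of the following four ways. The last column refers to the labels before the move.

| New instance | Labels on $C$ | Reason |
|---|---|---|
| $C+b$ | $\bar g$ | (4.1), with instances of $\{p,\bar g\}$ and $\{q,\bar g\}$ |
| $C+b$ | $\bar p,\bar q$ | (4.1), with instances of $\{p,\bar p\}$ and $\{q,\bar q\}$ |
| $C+d$ | $h$ | (4.2), with an instance of $\{p,q,h\}$ |
| $C+d$ | $\bar p$, or $\bar q$ | (4.2), with an instance of $\{p,\bar p\}$, or of $\{q,\bar q\}$ |

Step 2 is the same with $(p,q,g,h)$ replaced by $(\bar p,\bar q,h,g)$. Step 3 is permitted by (I), and it creates no instances.

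(b) *The tree.* Only the reserved pairs now remain. For a node $\mu$, let $P(\mu)$ contain one column from the pair of each proper ancestor, namely the column whose label is false on the path to $\mu$. For every leaf, $P(\mu)\in\operatorname{Cl}H$, either by (I) or by the choice of $H_0$.

We prune the tree while maintaining a set $Z$, initially empty, such that $P(\mu)\cup Z\in\operatorname{Cl}H$ for every current leaf $\mu$. Choose a node $\nu$ whose children are both leaves. Cancel its pair $a<b$ and remove the labels. By (4.1), with $C=P(\nu)\cup Z$, we obtain $(P(\nu)\cup Z)+b$.

Delete the two children and add $b$ to $Z$. The sets belonging to the other leaves avoid $a$ and $b$, so they can be kept and enlarged by $b$. When only the root remains, $Z$ is a nonempty member of $\operatorname{Cl}H$.

(c) *The last steps.* While $|Z|\ge2$, sort two columns of $Z$ and replace them by $d$, using (4.2). When $Z=\{w\}$, finish with the vector $\{w,e\}$, where $e$ is a new blank.

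This is a plan. Its set $L_t$ is the last column of $\alpha_t$, and (P4) is vacuous. It has polynomially many moves. Each family has polynomial size, because the clauses of $\Gamma$ have at most three literals.

(d) *The count.* Let $W$ be the total cost of the initial pairs and $D$ the total cost of the fuel. The sorts contribute $D$ to $\sum\delta_t$. Each round replaces two pairs by one and makes one cancellation, and stage (b) cancels all remaining pairs. So the cancellations contribute $W$. The last vector contributes 1. Thus

$$\sum_t\delta_t=W+D+1.$$

Apply Theorem 3.1, directly for the first problem and after Theorem 3.2 for the second. Let $\sigma$ send the columns of the initial pairs to their labels, the fuel to 1, and all other columns to 0. Then $\sum_j c_j\sigma(j)=W+D$, which is one less than the optimum. Every row contains a member of $H_0$, whose image is the constant 1, a complementary pair, or a clause of $F$. Hence both problems encode $F$. Q.E.D.

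## 5. Simulation of Refutations: Unequal Costs

For extended Frege the weights may be exponential, so we cannot afford $\omega(v)$ pairs. A single pair of cost $\omega(v)$ will serve instead.

**Theorem 5.1.** Theorem 4.1 holds for extended Frege refutations, if the problems are allowed integer costs with polynomially many binary digits.

PROOF: We need a third move.

**Copy.** For a column $a$ of cost greater than $\delta$, take $\alpha=\{a,e,d\}$, with a new blank $e$ and new fuel $d$, both of cost $\delta$.

This vector is simple. The column $a$ survives, and (P4) holds because $e$ is blank. Moreover,

$$C+a\in\operatorname{Cl}H\ \Longrightarrow\ C+a,\ C+d\in\alpha*H.$$

Indeed, $C+a$ can be kept. For $S=C+d$, the sets $S^1,S^2$ contain $d$, and $S^3=C+a+e$. So (I) is preserved if $d$ is given the label of $a$. Copying both columns of a pair splits off a new pair of cost $\delta$, and the total cost of the pairs is unchanged.

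Each variable $v$ is now to receive a pair of cost 1 for every node querying it, and a pair of cost $\omega(g)$ for every occurrence in a definition of $g$. These costs add up to $\omega(v)$. The variables of $F$ have their pairs from the start.

For a definition of $g$, perform a single round with columns of cost $\omega(g)$. Then split the resulting pair by copying into the pairs which $g$ requires. Stages (b) and (c) are unchanged.

A copy, like a sort, contributes the cost of its fuel to $\sum\delta_t$, so the count (d) is also unchanged. There are polynomially many moves, and every weight has polynomially many digits. Q.E.D.

## 6. Two Converses

A *cutting plane* proof derives integer linear inequalities from the given ones, and from the bounds $0\le y_j\le1$, by nonnegative combination and by division with rounding. Cutting planes polynomially simulate resolution, and Frege systems polynomially simulate cutting planes [5].

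**Theorem 6.1.** If a problem encoding $F$ has a computation of size $s$, then $F$ has an extended Frege refutation of size polynomial in $s$ and the size of $F$.

PROOF: Begin with $y_j=\sigma(j)$. The initial rows, read as clauses, follow from $F$. For an iteration with $\alpha=\{j_1<\dots<j_r\}$, put $o_0=0$ and define

$$o_i=o_{i-1}\vee y_{j_i},\qquad z_i=\bar o_{i-1}\wedge y_{j_i},\qquad y'_{j_i}=o_{i-1}\wedge y_{j_i}.$$

Columns outside $\alpha$ retain their variables. The identities $y_{j_i}=y'_{j_i}+z_i$ and $o_i=o_{i-1}+z_i$ have cutting plane proofs of bounded size from the defining clauses. The row $\alpha$ gives $o_r=1$. Hence $\sum_i z_i=1$, and the old objective equals $\delta$ plus the new one.

Each row $S$ of $A'$ has a short resolution proof, by cases on which $z_i$ is true. In case $i$, either $z_i\in S$, or $S\supseteq R\setminus\{j_1,\dots,j_{i-1}\}$ for an old row $R$ omitting $j_i$. A true column of $R$ is then outside $\alpha$ or later than $j_i$. So it lies in $S$ and remains true.

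Adding the identities for all iterations gives $B\ge\sum\delta_t=\operatorname{opt}(A,c)$, a contradiction. This is a cutting plane refutation of $F$ and the definitions, and [5] converts it to an extended Frege refutation of $F$. Q.E.D.

Theorems 5.1 and 6.1 together answer our question. *Up to a polynomial in itself and the size of $F$, the least size of an extended Frege refutation of $F$ is the least size of a shortest-row computation on a problem encoding $F$.*

The next theorem shows that this strength comes from Lawler's passage beyond two 1's.

**Theorem 6.2.** If a computation of size $s$ uses only reducing vectors with at most two 1's, then $cy\ge\operatorname{opt}(A,c)$ has a cutting plane proof from $Ay\ge1$ of size polynomial in $s$, with no new variables.

PROOF: We represent each current column by an integer affine form in the original variables, and derive its bounds 0 and 1. A vector with a single 1 merely fixes one form at the value 1. For $\alpha=\{1,2\}$, put

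$$z_1=y_1,\qquad z_2=1-y_1,\qquad y_2'=y_1+y_2-1.$$

The bounds follow from the old bounds and the row $\alpha$. Also

$$c_1y_1+c_2y_2=\delta+(c_1-\delta)z_1+(c_2-\delta)z_2+c_2y_2'.$$

Let $\Sigma$ be the sum of the forms in a new row. This row contains a row of $A_{(1)}$, which is either $\{z_1\}$ or an old row omitting column 1. Since $y_2'=y_2-(1-y_1)$, we obtain $\Sigma\ge y_1$ in both cases.

The new row also contains a row of $A_{(2)}$. That is either $\{z_2\}$, or an old row omitting column 2 with column 1 removed. In both cases $\Sigma\ge1-y_1$.

Thus $2\Sigma\ge1$, and rounding gives $\Sigma\ge1$. The coefficients of the forms gain only a bounded number of digits per iteration. Q.E.D.

## 7. The Choice of Reducing Vectors

Lawler left the choice of reducing vectors to heuristics. Call a polynomial-time rule *nearly optimal* if, on every equal-cost problem, the size of its computation is bounded by a fixed polynomial in the least size of any computation.

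We use a theorem of Bonet, Pitassi and Raz [6]. Suppose that, given a Frege refutation of $F\cup G$, where $F$ and $G$ have disjoint variables, one can name in polynomial time one of $F,G$ which is unsatisfiable. Then Blum integers can be factored by polynomial-size circuits.

**Theorem 7.1.** If a nearly optimal rule exists, Blum integers can be factored by polynomial-size circuits.

PROOF: Apply Theorem 4.1 to a refutation of $F\cup G$. This gives $H_0$ and $A^{(0)}$, with optimum $B+1$. Suppose that $m$ of the initial pairs belong to variables of $G$. Let $K_0$ consist of the singletons of these $2m$ columns, together with the rows of $H_0$ which avoid them.

Place new unit-cost columns $e_1,\dots,e_m$ before all others. Put $E_i=\{\{e_k\}:k>i\}$, and consider the problem

$$M_0=K_0\vee(A^{(0)}\cup E_0).$$

If $F$ is satisfiable, $K_0$ has a cover of cost $B+m$, and hence so does $M_0$.

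Suppose instead that $G$ has a satisfying assignment. Let $a_i$ be the column of the $i$th pair whose label is false. Let $K_i$ be $K_0$ without $\{a_1\},\dots,\{a_i\}$, and put $M_i=K_i\vee(A^{(0)}\cup E_i)$.

The set $\{e_i,a_i\}$ is a row of $M_{i-1}$. It is minimal, because $\{e_i\}$ contains no row of $K_{i-1}$, and every row of $A^{(0)}$ has at least two columns. The covers of its two branches are

$$\operatorname{Cov}K_{i-1}\cup\operatorname{Cov}(A^{(0)}\cup E_i)\qquad\text{and}\qquad\operatorname{Cov}K_i.$$

So this iteration produces $\operatorname{Min}M_i$.

Every cover of $K_m$ contains all columns with true labels in the $m$ pairs. It therefore covers $H_0$, and hence $A^{(0)}$. Thus $\operatorname{Min}M_m=\operatorname{Min}A^{(0)}$. Continuing as in Theorem 4.1, we obtain a computation of polynomial size on $M_0$, with optimum $B+m+1$.

Now run the nearly optimal rule on $M_0$ for the corresponding polynomial time. If it finishes with optimum $B+m+1$, then $F$ is unsatisfiable. Otherwise $G$ is unsatisfiable. Q.E.D.

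## 8. Comparison with Other Methods of Solution and with Earlier Work

A *general branch-and-bound tree* branches on disjunctions $uy\le k$ or $uy\ge k+1$, with $u$ and $k$ arbitrary and integral. The linear relaxation at each leaf must be infeasible. Such trees polynomially simulate cutting planes and branch-and-cut with Chvátal–Gomory cuts [7].

**Theorem 8.1.** There are equal-cost problems of arbitrarily large size $n$ which the shortest-row rule solves in time polynomial in $n$, however ties are broken, with the following property. To refute the system

$$Ay\ge1,\qquad cy\le\operatorname{opt}(A,c)-1,\qquad y_j\in\{0,1\},$$

a general branch-and-bound tree needs $2^{n^{\Omega(1)}}$ leaves, and a sum-of-squares (Lasserre) proof needs degree $n^{\Omega(1)}$.

PROOF: Let $F_1$ be the usual formula asserting that a graph on $r$ vertices has a $k$-clique and a $(k-1)$-colouring, where $k=\lfloor\frac18(r/\log r)^{2/3}\rfloor$. It has polynomial-size Frege refutations, by reduction to the pigeonhole principle [8].

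Gläser and Pfetsch [9, Theorem 4] convert a tree with $\ell$ leaves for $F_1$ into a monotone real circuit of size $(r\ell)^{O(\log r)}$ which separates the two classes of graphs. Pudlák [10] shows that such circuits have size $2^{\Omega((r/\log r)^{1/3})}$. Hence $\ell\ge2^{r^{\Omega(1)}}$.

Let $F_2$ express an inconsistent system of $O(r)$ parity equations, each on three variables, which requires sum-of-squares degree $\Omega(r)$ [11, 12]. Adding up equations gives polynomial-size Frege refutations of $F_2$, as in [13].

Apply the second part of Theorem 4.1 to each formula, and place the two problems side by side on disjoint columns. An iteration in one part leaves the other part unchanged. So the shortest-row rule merely interleaves the two computations.

The combined problem encodes each $F_i$: use $\sigma$ on one part and a fixed optimal cover on the other. Under this substitution every constraint becomes a linear consequence of the clause inequalities of $F_i$ and the bounds. The substitution increases neither the number of leaves nor the degree, so both lower bounds transfer. Q.E.D.

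The opposite separation is elementary.

**Theorem 8.2.** For $k\ge3$ there is an equal-cost problem with $2k$ rows and $3k$ columns whose optimum is proved by one Chvátal–Gomory cut, but on which every first iteration produces at least $2^{k-1}$ rows.

PROOF: Let $K=\{1,\dots,k\}$. For each $i\in K$ take two further columns $a_i,b_i$, and the rows $(K\setminus\{i\})+a_i$ and $(K\setminus\{i\})+b_i$. Any two columns of $K$ form a cover. Summing the rows gives $\sum_j y_j\ge k/(k-1)$, which rounds up to 2.

By symmetry, suppose that the reducing vector is $(K\setminus\{1\})+a_1$, in any order. A subset of $\{a_2,b_2,\dots,a_k,b_k\}$ covers $A'$ exactly when it contains both $a_i$ and $b_i$ for some $i$. Therefore all $2^{k-1}$ selections of one column from each of these pairs occur as restrictions of rows of $A'$. Q.E.D.

We know of no earlier study of the proof strength of Lawler's method. The closest results concern nondeterministic calculi. Pitassi and Urquhart [14] proved that the Hajós calculus is polynomially bounded if and only if extended Frege is. Buss and Thapen [15] showed that any proof system which is closed under restrictions, and which contains blocked-clause reasoning without new variables, simulates extended resolution. Our notion of encoding follows their idea of measuring a system through padded inputs. In those calculi a prover chooses the inferences. Here a fixed greedy rule makes every choice, and all minimal rows are retained. Istrate, Bonchiş and Crăciun [16] derived upper bounds on proof size from reduction rules, in the direction of Theorem 6.1.

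Several ingredients are borrowed. Representing a variable by two columns is the dual-rail encoding, applied to optimization by Ignatiev, Morgado and Marques-Silva [17]. The sort move is a comparator gate [18]. The variables $y'_{j_i}$ of Theorem 6.1 are of the kind introduced by Narodytska and Bacchus [19] for core-guided MaxSAT. Lemma 2.1 is a routine use of Tseitin's definitions, and Theorem 7.1 follows the interpolation argument of [6]. The lower bounds used in Theorem 8.1 are due to the authors cited there. What is new is the conversion of plans into exact computations in Theorem 3.1, and the simulations built upon it.

Two questions remain open. Our constructions depend on the refinement, and we do not know the strength of the method without it. Nor do we know whether equal costs already suffice for extended Frege.

## References

[1] E. L. Lawler, "Covering Problems: Duality Relations and a New Method of Solution," Technical Report ISL-65-3, University of Michigan (1965).

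[2] J. F. Gimpel, "A Reduction Technique for Prime Implicant Tables," IEEE Trans. Electronic Computers, vol. EC-14 (1965).

[3] S. A. Cook and R. A. Reckhow, "The Relative Efficiency of Propositional Proof Systems," J. Symbolic Logic, vol. 44 (1979).

[4] R. A. Reckhow, "On the Lengths of Proofs in the Propositional Calculus," Ph.D. thesis, University of Toronto (1976).

[5] A. Goerdt, "Cutting Plane versus Frege Proof Systems," Computer Science Logic 1990, LNCS 533 (1991).

[6] M. L. Bonet, T. Pitassi, and R. Raz, "On Interpolation and Automatization for Frege Systems," SIAM J. Computing, vol. 29 (2000).

[7] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere, "Stabbing Planes," Proc. ITCS (2018).

[8] S. R. Buss, "Polynomial Size Proofs of the Propositional Pigeonhole Principle," J. Symbolic Logic, vol. 52 (1987).

[9] M. Gläser and M. E. Pfetsch, "Sub-Exponential Lower Bounds for Branch-and-Bound with General Disjunctions via Interpolation," arXiv:2308.04320 (2023).

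[10] P. Pudlák, "Lower Bounds for Resolution and Cutting Plane Proofs and Monotone Computations," J. Symbolic Logic, vol. 62 (1997).

[11] D. Grigoriev, "Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity," Theoretical Computer Science, vol. 259 (2001).

[12] G. Schoenebeck, "Linear Level Lasserre Lower Bounds for Certain k-CSPs," Proc. FOCS (2008).

[13] A. Urquhart, "Hard Examples for Resolution," J. ACM, vol. 34 (1987).

[14] T. Pitassi and A. Urquhart, "The Complexity of the Hajós Calculus," SIAM J. Discrete Mathematics, vol. 8 (1995).

[15] S. Buss and N. Thapen, "DRAT and Propagation Redundancy Proofs Without New Variables," Logical Methods in Computer Science, vol. 17, no. 2 (2021).

[16] G. Istrate, C. Bonchiş, and A. Crăciun, "Kernelization, Proof Complexity and Social Choice," arXiv:2104.13681 (2021).

[17] A. Ignatiev, A. Morgado, and J. Marques-Silva, "On Tackling the Limits of Resolution in SAT Solving," Proc. SAT (2017).

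[18] E. W. Mayr and A. Subramanian, "The Complexity of Circuit Value and Network Stability," J. Computer and System Sciences, vol. 44 (1992).

[19] N. Narodytska and F. Bacchus, "Maximum Satisfiability Using Core-Guided MaxSAT Resolution," Proc. AAAI (2014).
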